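# The Lowest $n^{1-\varepsilon}$ Laplacian Eigenvalues of a Random Regular Graph Are Simple, and Each of Their Eigenvectors Identifies Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of Graph Neural Processes separates the nodes of a random regular graph with $\Theta(\log n)$ Laplacian eigenvectors, after replacing those eigenvectors by independent random waves. We study how far this guarantee can be improved for the true eigenvectors. Fix the degree $r\ge3$ and $\varepsilon>0$. With high probability, the first $n^{1-\varepsilon}$ nonzero eigenvalues are simple, with gaps at least $n^{-3/2}$, and each of their unit eigenvectors has entries whose absolute values differ pairwise by at least $n^{-7/2}$. For every band of $M$ consecutive eigenvectors in this range, the sign-invariant quadratic encoding separates all nodes by at least $(M/n)\,n^{-5/M-o(1)}$. On no graph can this separation exceed $32(M/n)\,n^{-1/M}$, so the exponent is determined whenever $M\to\infty$. The proof uses chains of edge switchings to compare small-ball probabilities in a spectral window with those of a Gaussian perturbation, at every polynomial scale.

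## 1 Introduction

Laplacian eigenvectors are widely used as positional encodings. Two coincidences can spoil them. A repeated eigenvalue makes the encoding depend on an arbitrary basis, and a repeated row gives two nodes the same code.

Anonymous (n.d.), which we call the Lap-GNP paper, considers both issues on random $r$-regular graphs. Its encoding $\Psi$ consists of squares and absolute products of $M=\Theta(\log n)$ eigenvector entries. Its Proposition 1 asserts that $\Psi$ is independent of the eigenbasis. Its Theorem 9 gives a separation $n^{-\alpha}$ under a surrogate model in which the rows are independent and have densities.

Neither statement settles the matter for the graph itself. As we show below, $\Psi$ is independent of the basis exactly when the eigenvalues it uses are simple. The surrogate excludes repeated rows by assumption, whereas a random regular graph is discrete and its edges are dependent.

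This raises a question: *how much of the true spectrum gives well-defined node identifiers, and how well separated can they be?*

Our contributions, for fixed $r\ge3$ and $\varepsilon>0$, are the following.

1. We prove that with high probability the first $n^{1-\varepsilon}$ eigenvalues are all simple, with polynomial gaps.
2. We prove that with high probability every one of the corresponding eigenvectors identifies all nodes by itself, even after signs are discarded.
3. We bound from above the separation of a spectral band on any graph. Random regular graphs attain this bound up to $n^{o(1)}$, simultaneously for all bands of growing width in this range. For $M=\Theta(\log n)$, the threshold for the exponent $\alpha$ is $1$.

## 2 Literature Review

### 2.1 Simple Spectrum and Nondegenerate Eigenvectors

Tao and Vu (2017) proved that dense Erdős–Rényi graphs have simple spectrum. Nguyen, Tao and Vu (2017) obtained gap bounds and showed that eigenvector entries are nonzero. Lopatto and Luh (2021) treated sparse matrices with growing average degree. These arguments use independent entries. Pineda Montoya et al. (2026) obtain distinct eigenvector coordinates for generic edge weights. Our graphs are unweighted and have fixed degree.

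### 2.2 Spectra of Random Regular Graphs

Huang and Yau (2024) proved a local law up to the spectral edge. Huang, McKenzie and Yau (2024) proved optimal rigidity and edge universality. It follows that any fixed number of extreme eigenvalues are simple, and that all multiplicities are $n^{o(1)}$. Backhausz and Szegedy (2019) and He, Huang and Yau (2025) established Gaussian limits for eigenvectors. Bulk universality was obtained recently (OpenAI, 2026; He, Huang and Wang, 2026).

Limits in distribution do not exclude a single coincidence among polynomially many eigenvalues or node pairs. To our knowledge, neither simplicity nor injectivity was known over the range considered here.

### 2.3 Node Localization

Yan et al. (2026a, 2026b) give converse and collision-based bounds for localization from anchor distances combined with quantized spectral features. We study the spectral coordinates alone.

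### 2.4 Sources of the Method

Resampling edges near a vertex comes from Bauerschmidt, Huang and Yau (2019), and was applied to eigenvectors by He, Huang and Yau (2025). Expanding a switched resolvent around its tree value is used by Huang, McKenzie and Yau (2024). Our decoupling step follows Costello, Tao and Vu (2006), in the characteristic-function form used by Berkowitz (2018). Reduction to an effective matrix is classical perturbation theory (Kato, 1966).

The new ingredient is a family of chains of switchings. Their high-order interactions have a tunable polynomial size and span all directions of the effective matrix. No prior gap between the eigenvalues in a window is needed.

## 3 Preliminaries

### 3.1 Problem Setup and Notation

Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph, with $r\ge3$ fixed and $nr$ even. Its adjacency matrix is $A$. The Laplacian $I-A/r$ has eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ and orthonormal eigenvectors $\phi_j$. The adjacency eigenvalues are $\mu_j=r(1-\lambda_j)$, and $R(z)=(z-A)^{-1}$.

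We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. "W.h.p." means with probability $1-o(1)$. Positive constants $c,C$ may depend on all fixed parameters.

### 3.2 Spectral Bands and Encodings

A *band* $J$ is a set of $M$ consecutive positive indices. Put $\phi_J(v)=(\phi_j(v))_{j\in J}$ and
$$\Psi_J(v)=\Big((\lambda_j)_{j\in J},\ \big(|\phi_i(v)\phi_j(v)|\big)_{i\le j;\ i,j\in J}\Big).$$
The encoding of the Lap-GNP paper is $\Psi_{\{1,\dots,M\}}$. Its large-scale experiment also uses bands deeper in the spectrum. For any encoding $F$, let
$$\operatorname{sep}(F)=\min_{u\ne v}|F(u)-F(v)|.$$

## 4 Theoretical Analysis

### 4.1 Regime and Technical Ingredients

Put $q=r-1$ and $E_*=2\sqrt q$. Fix a sufficiently small $\mathfrak c>0$ and let $\varrho=\lfloor(\mathfrak c/32)\log_q n\rfloor$. We use three known results.

**Fact 1** (Local structure; see Huang and Yau, 2024). W.h.p. every ball of radius $8\varrho$ contains at most one cycle, and all but $n^{\mathfrak c}$ of these balls are trees.

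**Fact 2** (Local law and delocalization; Huang and Yau, 2024, Theorem 4.2). For vertices $y,y'$, attach trees to the radius-$\varrho$ neighborhood of $\{y,y'\}$ to make it $r$-regular, and let $R^{\rm ext}$ be the resulting resolvent. For each $\varepsilon'>0$ there is $b'>0$ such that w.h.p.
$$|R(z)_{yy'}-R^{\rm ext}(z)_{yy'}|\le n^{-b'}$$
for all $y,y'$ and all $|z|\le2r$ with $\operatorname{Im}z\ge n^{-1+\varepsilon'}$. Also, for each $a>0$, w.h.p. every entry of every unit eigenvector has modulus at most $n^{a-1/2}$.

**Fact 3** (Rigidity; Huang, McKenzie and Yau, 2024, Theorem 1.1). Put $\ell_j=n^{-2/3}j^{-1/3}$. For each $a>0$, w.h.p. $|\mu_j-\bar\mu_j|\le Cn^a\ell_j$ for all $1\le j\le n/2$. Here the $\bar\mu_j$ are the Kesten–McKay quantiles, which satisfy $E_*-\bar\mu_j\asymp(j/n)^{2/3}$ and $\bar\mu_j-\bar\mu_{j+1}\asymp\ell_j$.

### 4.2 Main Theoretical Results

All proofs are in Appendix A. We begin with two limits that hold on every graph.

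**Proposition 1.** *Consider the normalized Laplacian of any connected graph on $n\ge4$ vertices, and a band $J$ of width $M$.*

*(i) $\Psi_J$ is independent of the eigenbasis if and only if $\lambda_j$ is simple for every $j\in J$.*

*(ii) $\operatorname{sep}(\phi_J)\le12\sqrt{M/n}\;n^{-1/M}$ and $\operatorname{sep}(\Psi_J)\le32(M/n)\,n^{-1/M}$.*

The next estimate replaces the random-wave surrogate.

**Theorem 2** (Small-ball bounds). *Fix $r\ge3$, an integer $m\ge1$, and $\varepsilon,\eta,B>0$. There is an event $\Omega$ of probability $1-o(1)$ such that the following hold for large $n$, all $1\le j\le n^{1-\varepsilon}$, all $u\ne v$, and all $\delta>0$:*
$$\Pr\big(\Omega,\ \lambda_{j+1}-\lambda_j\le\delta/n\big)\le n^\eta\delta^2+n^{-B},\tag{1}$$
*and, for every choice of $\varsigma_i\in\{-1,0,1\}$,*
$$\Pr\Big(\Omega,\ \max_{j\le i<j+m}|\phi_i(u)-\varsigma_i\phi_i(v)|\le\delta/\sqrt n\Big)\le n^\eta\delta^m+n^{-B}.\tag{2}$$

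**Theorem 3** (Simplicity and identification). *Fix $r\ge3$ and $\varepsilon>0$. W.h.p., simultaneously for all $1\le j\le n^{1-\varepsilon}$ and all $u\ne v$, the eigenvalue $\lambda_j$ is simple and*
$$\lambda_{j+1}-\lambda_j\ge n^{-3/2},\qquad|\phi_j(u)|\ge n^{-5/2},\qquad\big||\phi_j(u)|-|\phi_j(v)|\big|\ge n^{-7/2}.$$

**Theorem 4** (Separation of every band). *Fix $r\ge3$ and $\varepsilon,\eta>0$. W.h.p., every band $J\subseteq[1,n^{1-\varepsilon}]$, of any width $M$, satisfies*
$$\operatorname{sep}(\phi_J)\ge\sqrt{M/n}\;n^{-3/M-\eta},\qquad\operatorname{sep}(\Psi_J)\ge(M/n)\,n^{-5/M-\eta}.$$

Thus $\operatorname{sep}(\Psi_J)=(M/n)\,n^{o(1)}$ in this range whenever $M\to\infty$. For $M=\Theta(\log n)$, the conclusion of Theorem 9 of the Lap-GNP paper holds without a surrogate for every $\alpha>1$. For every $\alpha<1$, it fails on all sufficiently large graphs. The basis invariance asserted there is false in general, but holds w.h.p. for all $M\le n^{1-\varepsilon}$.

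**Proof idea.** Rigidity isolates a small window of eigenvalues around $\mu_j$. In our range the mean spacing is polynomially larger than $1/n$, the size of the effect of one switching. The window therefore stays isolated when a small power of $n$ switchings are made.

Two switchings at distance $\rho$ interact with strength $q^{-\rho/2}$. A chain of $L$ switchings has an $L$-th order interaction of size $q^{-\rho(L-1)/2}$, and decoupling isolates this term from all larger ones. Varying $\rho$ gives Fourier decay at all large polynomial frequencies, which permits comparison with a Gaussian perturbation.

## Limitations

**Spectral range.** We do not prove that the whole spectrum is simple. In the bulk, one switching moves eigenvalues by about their mean spacing, and our expansion does not apply.

**Bounded width.** For fixed $M$, our upper and lower separation exponents differ. We do not claim that the exponents in Theorem 3 are optimal. All results on random graphs are asymptotic, and we report no experiments.

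**Distance observations.** We identify a node from its own spectral coordinates. This does not yield the constant-shot recovery from shortest-path observations stated in Theorem 7(ii) of the Lap-GNP paper. Given the graph and $k$ anchors, there are at most $(\operatorname{diam}G+1)^k$ observation vectors. Every decoder therefore succeeds with probability at most $(\operatorname{diam}G+1)^k/n$, whatever encoding it uses.

## References

Anonymous. n.d. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. ACL submission.

Á. Backhausz and B. Szegedy. 2019. On the almost eigenvectors of random regular graphs. *Annals of Probability*.

R. Bauerschmidt, J. Huang and H.-T. Yau. 2019. Local Kesten–McKay law for random regular graphs. *Communications in Mathematical Physics*.

R. Berkowitz. 2018. A local limit theorem for cliques in $G(n,p)$. Preprint.

K. Costello, T. Tao and V. Vu. 2006. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*.

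Y. He, J. Huang and X. Wang. 2026. Bulk universality of random regular graphs. arXiv:2610.08127.

Y. He, J. Huang and H.-T. Yau. 2025. Gaussian waves and edge eigenvectors of random regular graphs. arXiv:2502.08897.

J. Huang, T. McKenzie and H.-T. Yau. 2024. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.

J. Huang and H.-T. Yau. 2024. Spectrum of random $d$-regular graphs up to the edge. *Communications on Pure and Applied Mathematics*.

T. Kato. 1966. *Perturbation Theory for Linear Operators*. Springer.

P. Lopatto and K. Luh. 2021. Tail bounds for gaps between eigenvalues of sparse random matrices. arXiv:1901.05948.

H. Nguyen, T. Tao and V. Vu. 2017. Random matrices: tail bounds for gaps between eigenvalues. *Probability Theory and Related Fields*.

OpenAI. 2026. GOE bulk universality for fixed-degree random regular graphs. Preprint.

S. Pineda Montoya, E. Gallego González, J. Porras Barrera and J. H. Rúa Muñoz. 2026. Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates. arXiv:2611.21979.

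T. Tao and V. Vu. 2017. Random matrices have simple spectrum. *Combinatorica*.

Z. Yan et al. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan et al. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

## A Proofs for Section 4

### A.1 The resolvent and a spectral window

We may assume $\varepsilon\le1/2$ and $\eta\le1$. Put $\zeta=q^{-1/2}$ and $\gamma=\zeta/(1-\zeta^2)$, and define
$$\Gamma(y,y')=\gamma\sum_{t=0}^{\varrho}\zeta^t\,\#\{\text{non-backtracking walks of length }t\text{ from }y\text{ to }y'\}.$$
All walks below are non-backtracking. In a graph with at most one cycle, at most two walks of a given length join two given vertices. Under Fact 1, therefore,
$$0\le\Gamma(y,y')\le C\zeta^{\operatorname{dist}(y,y')},\qquad\Pr(\text{a random walk is at }y\text{ after }t\text{ steps})\le2q^{-\min(t,\varrho)}.\tag{3}$$
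For $t>\varrho$, the second bound follows by conditioning on the first $t-\varrho$ steps.

**Lemma 5.** *There is $b=b(r,\varepsilon)\in(0,\varepsilon/5]$, with $\zeta^\varrho\le n^{-b}$, such that w.h.p.*
$$\max_{y,y'}|R(z)_{yy'}-\Gamma(y,y')|\le n^{-b}$$
*whenever $|z-E_*|\le n^{-\varepsilon/2}$ and $\operatorname{dist}(z,\operatorname{spec}A)\ge n^{-1+\varepsilon/4}$.*

*Proof.* By conjugation assume $\operatorname{Im}z\ge0$. Put $\eta_0=n^{-1+\varepsilon/4}$ and $z'=z+\mathrm i\eta_0$. The generating function for non-backtracking walks expresses $R^{\rm ext}(z')$ as the untruncated sum defining $\Gamma$, with $\zeta$ replaced throughout by the smaller root of $q\zeta'^2-z'\zeta'+1=0$. This root is $\zeta+O(n^{-\varepsilon/4})$, and the terms with $t>\varrho$ total $O(\zeta^\varrho)$. Fact 2 gives $R(z')=\Gamma+O(n^{-c})$ entrywise.

Every eigenvalue satisfies $|z'-\mu_i|\le2|z-\mu_i|$. By Cauchy–Schwarz,
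$$|R(z)_{yy'}-R(z')_{yy'}|\le2\sum_i\frac{\eta_0|\phi_i(y)\phi_i(y')|}{|z'-\mu_i|^2}\le2\max_y|\operatorname{Im}R(z')_{yy}|=O(n^{-c}),$$
because $\Gamma$ is real. Take $b$ small enough. ∎

We now fix the remaining constants, in this order:
$$B'=B+2,\qquad\nu=2B'+4,\qquad L=2+\lceil4(\nu+1)/b\rceil.$$
Then choose $a>0$ so small that $\Lambda=n^a$ and $K=\Lambda^{30}$ satisfy
$$K^{100(m+2)L^2}\le n^{\min(b,\eta)}.\tag{4}$$
Put $\kappa_0=K^{-2L-4}$ and $\tau_0=(\zeta\kappa_0)^{-L}\le K^{5L^2}$. Let $\Omega$ be the event on which Facts 1–3 and Lemma 5 hold with these parameters. Fix $j\le n^{1-\varepsilon}$ and two distinct vertices $u,v$, called the *marks*.

**Lemma 6.** *On $\Omega$ there is a circle $\mathcal C$, with real center $\mu_*$ and radius $\varpi\ge1/n$, such that:*

- *it encloses $s\le4\Lambda^2$ eigenvalues, including $\mu_j,\dots,\mu_{j+m}$ and excluding $\mu_0$;*
- *its distance from $\operatorname{spec}A$ is at least $\varpi/K$;*
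- *Lemma 5 applies at each of its points.*

*Proof.* Let $W=\lceil\Lambda^2\rceil$. Fact 3 gives
$$\mu_{j+m}-\mu_{j+m+W}\ge(cW^{2/3}-C\Lambda)\ell_j\ge\ell_j.$$
So one of these $W$ consecutive gaps is at least $\ell_j/W$. End the window there. If $j>2W$, the same argument finds such a gap between $\mu_{j-W}$ and $\mu_j$, where we start the window. Otherwise start it at $\mu_1$, whose distance from $\mu_0=r$ is of constant order.

The window contains at most $3W+m$ eigenvalues and has diameter at most $CW^{4/3}\ell_j$. Let $\mathcal C$ cross the real axis at distance $\ell_j/(2W)$ beyond each end. The claims follow from (4), $\ell_j\ge n^{-1+\varepsilon/3}$ and $(j/n)^{2/3}\le n^{-2\varepsilon/3}$. ∎

Let $U$ be the $n\times s$ matrix of eigenvectors in this window, and put $H_0=U^\top AU$. Let $\psi=\sqrt n\,U$, with rows $\psi(y)\in\mathbb R^s$. Fact 2 gives $|\psi(y)|\le2\Lambda^2$.

### A.2 Chains of switchings

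**One switching.** Write an oriented edge as $e=(e_-,e_+)$. Switching $e$ with $f$ replaces these edges by $(e_-,f_+)$ and $(f_-,e_+)$. This adds to $A$ the matrix
$$V=-(\mathbf 1_{e_-}-\mathbf 1_{f_-})(\mathbf 1_{e_+}-\mathbf 1_{f_+})^\top-(\mathbf 1_{e_+}-\mathbf 1_{f_+})(\mathbf 1_{e_-}-\mathbf 1_{f_-})^\top.$$
For a function $\chi$ on vertices, put
$$\chi^\pm(e)=\chi(e_\pm)-\zeta\chi(e_\mp),\qquad\partial^\pm\chi=\chi^\pm(e)-\chi^\pm(f).$$

Let $\Sigma$ exchange the two ends of each edge. For two distant edges with tree neighborhoods, the $4\times4$ block of $\Gamma$ is $\Gamma_\circ=\gamma(I+\zeta\Sigma)$. On vectors symmetric under $e\leftrightarrow f$ we have $V=0$. On antisymmetric vectors, $V=-2\Sigma$ and $I-\Gamma_\circ V=(I+\zeta\Sigma)^2/(1-\zeta^2)$. Hence $\det(I-\Gamma_\circ V)=1$, and $T_\circ=V(I-\Gamma_\circ V)^{-1}$ satisfies
$$\chi^\top T_\circ\tilde\chi=-\frac{\partial^-\chi\,\partial^+\tilde\chi+\partial^+\chi\,\partial^-\tilde\chi}{1-\zeta^2}.\tag{5}$$

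**Chains.** Call an integer $\rho$ a *spacing* if $n^{-b/4}\le\zeta^\rho\le\kappa_0$. Then $\rho\le\varrho/4$. A chain of spacing $\rho$ is sampled as follows.

1. Choose a mark uniformly and walk $\rho$ random steps from it. The last edge is $e_1$.
2. Given $e_l$, choose an independent uniform oriented edge $f_l$.
3. If $l<L$, use a fair coin to select $e_l$ or $f_l$. Continue from the selected edge for $\rho$ steps. The last edge is $e_{l+1}$. Return to step 2.

The pair $(e_l,f_l)$ is the chain's switching at *level* $l$. Sample $N=\lceil\Lambda^{25}\rceil$ independent chains for every spacing. Index all their switchings by $\mathcal I$, so that $|\mathcal I|\le\Lambda^{26}$. Switching $i$ has spacing $\rho_i$ and strength $\kappa_i=\zeta^{\rho_i}$.

A *state* consists of $G$ and all these choices. By regularity, all states have the same probability.

For a chain of strength $\kappa$, define
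$$h=(h_u,h_v)=\kappa^{-1}\big(\Gamma(u,\cdot)^-(e_1),\ \Gamma(v,\cdot)^-(e_1)\big).$$
The next lemma applies even when the marks are adjacent or lie on a short cycle.

**Lemma 7.** *There are $c,C_0>0$ such that, for $G\in\Omega$, every spacing and every $w\in\mathbb R^2$,*
$$\mathbb E\big[\mathbf 1_{\{|h|\le C_0\}}\langle w,h\rangle^2\big]\ge c|w|^2.$$

*Proof.* Assume $|w|=1$ and put $\chi=w_u\Gamma(u,\cdot)+w_v\Gamma(v,\cdot)$. At $z=E_*+n^{-\varepsilon/2}$, we have $R(z)\succeq I/(2r)$ on the complement of the constants. The constant eigenvector contributes $O(1/n)$ to each entry. By Lemma 5, the block of $\Gamma$ on $\{u,v\}$ is at least $I/(3r)$. So $|\chi(y_0)|\ge1/(6r)$ at some mark $y_0$.

Work in the ball of radius $3\varrho$ around $y_0$. Call an oriented edge *free* if it is a bridge whose far side contains no mark and no cycle. If a free edge leaves $y_0$, put $y=y_0$.

Otherwise $r=3$, the vertex $y_0$ lies on the cycle, and the other mark lies in the tree attached at $y_0$. In that case let $y$ be a neighbor of $y_0$ on the cycle. A free edge leaves $y$. If the cycle has length $g$, summing over windings gives
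$$\chi(y)=\frac{\zeta+\zeta^{g-1}}{1+\zeta^g}\,\chi(y_0)+O(\zeta^\varrho).$$
In both cases $|\chi(y)|\ge c$.

With probability at least $1/(2r^2)$, the chain starts at $y_0$ and takes the free edge at step $t_0\in\{1,2\}$. At depth $t\le\rho$ in that branch, $\Gamma(u,\cdot)=\zeta^t\Gamma(u,y)+O(\zeta^\varrho)$, and likewise for $v$. On this event,
$$h=(1-\zeta^2)\zeta^{-t_0}\big(\Gamma(u,y),\Gamma(v,y)\big)+o(1).$$
Thus $|h|\le C_0$ and $|\langle w,h\rangle|\ge c$. ∎

Call a chain *useful* if $|h|\le C_0$ and all its coins select $f_l$. Write $\partial_l^\pm$ for the differences at level $l$, and put $\xi=\partial_1^-\psi$ and $\xi'=\partial_L^+\psi$. For a useful chain define
$$\vartheta=-\frac1{1-\zeta^2}\big(\xi\xi'^\top+\xi'\xi^\top,\ h_u\xi',\ h_v\xi'\big)\in\mathcal X:=\operatorname{Sym}_s\times\mathbb R^s\times\mathbb R^s.$$
For other chains put $\vartheta=0$. Then $|\vartheta|\le C\Lambda^4$, and $D:=\dim\mathcal X\le\Lambda^5$.

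The *predecessors* of a switching are the marks, the switching edges of other chains, and the switching edges at earlier levels of its own chain. A state is *good* if $G\in\Omega$ and the following hold for all switchings $i$ and all spacings.

- **(G1)** The edge $f_i$ is at distance more than $4\varrho$ from $e_i$ and from the predecessors. Its $4\varrho$-neighborhood is a tree.
- **(G2)** Every predecessor $y$ satisfies $\zeta^{\operatorname{dist}(y,e_i)}\le\Lambda^{27}\kappa_i$. The $\rho_i/2$-neighborhood of $e_i$ is a tree.
- **(G3)** No sampled step traverses $e_i$ or $f_i$ in either direction, except the step defining $e_i$.
- **(G4)** The $N$ chains of each spacing satisfy $\sum\vartheta\vartheta^\top\succeq cN\Lambda^{-4}I$ on $\mathcal X$.

**Lemma 8.** *Uniformly over $G\in\Omega$, the state is good with conditional probability $1-o(1)$.*

*Proof.* Condition (G1) follows from Fact 1 and the uniformity of $f_i$.

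For (G2), condition on the predecessors and on the start of the last $\rho_i$ steps. By (3), $\Pr(\operatorname{dist}(y,e_i)\le t)\le Cq^{t-\rho_i}$. The distance conditions therefore fail with total probability at most $C|\mathcal I|^2\Lambda^{-54}=o(1)$. The ball of radius $2\rho_i$ around that start contains at most one cycle, of length $O(\rho_i)$. The walk ends within distance $\rho_i/2+1$ of it with probability $O(\rho_i\kappa_i)$. These probabilities also sum to $o(1)$.

For (G3), condition on the coins. The sampled edges then form independent walks, starting at a mark or at some $f_i$. By (3), a switching edge coincides with a specified edge of another walk with probability $O(\kappa_0)$. On its own walk, the tree conditions force a repetition to be at least $\rho_i/2$ steps away, and (3) again gives $O(\kappa_0)$. The union bound is $O(|\mathcal I|^2\varrho\kappa_0)=o(1)$.

For (G4), let $f$ be a uniform oriented edge. Then $\psi^\pm(f)$ has mean zero and diagonal covariance, with entries
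$$1+\zeta^2-2\zeta\mu_i/r\ge(1-\zeta)^2.$$
Fix $\tau=(Q,w_u,w_v)\in\mathcal X$. Condition on $e_1$ and the coins, suppose the chain is useful, and put $y=h_uw_u+h_vw_v$. Averaging first over $f_L$ gives
$$\mathbb E\langle\tau,\vartheta\rangle^2\ge c\,\mathbb E|2Q\xi+y|^2.$$
The last expectation is at least $c|Q|^2$, by the variance in $f_1$. It is also at least $|y|^2/2-C\Lambda^4|Q|^2$. Hence it is at least $c\Lambda^{-4}(|Q|^2+|y|^2)$.

Lemma 7, applied to each coordinate of $(w_u,w_v)$, now gives $\mathbb E\,\vartheta\vartheta^\top\succeq c\Lambda^{-4}I$. The average of $N$ independent copies has mean squared Frobenius error at most $C\Lambda^{16}/N\le C\Lambda^{-9}$. Chebyshev's inequality and a union bound over $O(\log n)$ spacings finish the proof. ∎

**Reduction to a cube.** In a good state, *flip* switching $i$ by performing it in $G$ and replacing $e_i,f_i$ by the two new edges. If its level is below $L$, also reverse its coin, so that the selected edge keeps its head. Keep all other steps.

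By (G1)–(G3), every set of flips gives a valid state on a simple regular graph. Flips are commuting involutions. Thus the orbits of good states are cubes $\{0,1\}^{\mathcal I}$, and any two of them are equal or disjoint.

Write $G^x$ for the graph at the point $x$ of such a cube, with the good state at $x=0$, and $A^x$ for its adjacency matrix. Since all states are equally likely, Lemma 8 gives, for every property $\mathcal P$ of labeled graphs,
$$\Pr(\Omega,\ G\text{ has }\mathcal P)\le2\max_{\text{good states}}\Pr_x(G^x\text{ has }\mathcal P).\tag{6}$$
From now on we fix a good state and take $x$ uniform.

### A.3 The effective matrix

A scalar- or matrix-valued function on the cube has a unique expansion $F(x)=\sum_SF_S\prod_{i\in S}x_i$. Put
$$t_i=(K^3\kappa_i)^{-1}\in[1,n^{b/4}],\qquad\|F\|_*=\sum_S\|F_S\|\prod_{i\in S}t_i.$$
Since $t_i\ge1$, this norm is submultiplicative and dominates $\max_x\|F(x)\|$. We write $O_*$ for bounds in this norm.

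Subscripts $i,i'$ denote $4\times4$ blocks on the vertices of switchings. For $z\in\mathcal C$, conditions (G1) and (G2) give $R_{ii}(z)=\Gamma_\circ+O(\kappa_i)$. Hence
$$T_i:=V_i(I-R_{ii}V_i)^{-1}=T_\circ+O(\kappa_i).$$
Together with (3), they also give
$$\|R_{ii'}T_{i'}\|\le K\min(\kappa_i,\kappa_{i'})\quad(i\ne i'),\qquad\|R(y,\cdot)T_i\|\le K\kappa_i\quad(y\in\{u,v\}).\tag{7}$$

Let $V_x=\sum x_iV_i$ and $T_x=\sum x_iT_i$. On the switching vertices, split $R$ into its diagonal and off-diagonal blocks. Then
$$I-RV_x=(I-R_{\rm off}T_x)(I-R_{\rm diag}V_x),\tag{8}$$
and $\|R_{\rm off}T_x\|=o(1)$. Thus $(z-A^x)^{-1}=R+R\mathcal TR$, where
$$\mathcal T=V_x(I-RV_x)^{-1}=\sum_{p\ge1}\ \sum_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}\,T_{i_1}R_{i_1i_2}T_{i_2}\cdots R_{i_{p-1}i_p}T_{i_p}.\tag{9}$$
Consecutive indices in this sum are distinct.

Define $\mathcal T^0$ in the same way, with $\Gamma$ in place of $R(z)$ everywhere. It does not depend on $z$, and the analogues of (7)–(9) hold. Summing (9) gives $\|\mathcal T\|_*,\|\mathcal T^0\|_*\le Kn^{b/4}$. The identity $\mathcal T-\mathcal T^0=\mathcal T(R-\Gamma)\mathcal T^0$ then gives
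$$\|\mathcal T-\mathcal T^0\|_*\le K^3n^{-b/2}.\tag{10}$$

**Lemma 9.** *For every $x$, the circle $\mathcal C$ encloses eigenvalues of $A^x$ with the same indices as for $A$. Their spectral subspace has an orthonormal basis $U_x$ such that*
$$X(x):=\big(n(U_x^\top A^xU_x-H_0),\ \sqrt n\,U_x(u,\cdot),\ \sqrt n\,U_x(v,\cdot)\big)\in\mathcal X$$
*satisfies $|X|\le n$ and $\|\langle\tau,X-X^0\rangle\|_*\le n^{-b/5}|\tau|$ for all $\tau\in\mathcal X$, where*
$$X^0=\big(\psi^\top\mathcal T^0\psi,\ \psi(u)+\Gamma(u,\cdot)\mathcal T^0\psi,\ \psi(v)+\Gamma(v,\cdot)\mathcal T^0\psi\big).$$

*Proof.* At either real point $z$ of $\mathcal C$, both factors in (8) have positive determinant. So the sign of $\det(z-A^x)$ does not depend on $x$. Each $V_i$ has one positive and one negative eigenvalue, so one flip changes the number of eigenvalues above $z$ by at most one. The parity of this number is fixed, so it does not change.

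Let $P_x=(2\pi\mathrm i)^{-1}\oint_{\mathcal C}(z-A^x)^{-1}dz$ and $S_x=U^\top P_xU$. With $R_0=(z-H_0)^{-1}$, we have $\|R_0\|\le K/\varpi$ on $\mathcal C$ and
$$U^\top(z-A^x)^{-1}U=R_0+n^{-1}R_0\,\psi^\top\mathcal T\psi\,R_0.$$
For any matrix $\Theta$ independent of $z$, expansion at infinity gives
$$\oint R_0\Theta R_0\,dz=0,\qquad\frac1{2\pi\mathrm i}\oint(z-\mu_*)R_0\Theta R_0\,dz=\Theta.$$
The restriction of $\psi$ to the switching vertices has norm at most $K$. Using (10), we obtain
$$S_x=I+O_*\big(K^7n^{-b/2}/(n\varpi)\big),$$
$$nU^\top(A^x-\mu_*)P_xU=n(H_0-\mu_*)+\psi^\top\mathcal T^0\psi+O_*(K^7n^{-b/2}).$$
Likewise, integrating $(z-A^x)^{-1}\psi=(\psi+R\mathcal T\psi)R_0$ gives, for each mark $y$,
$$(P_x\psi)(y)=\psi(y)+\Gamma(y,\cdot)\mathcal T^0\psi+O_*(K^7n^{-b/2}).$$

Take $U_x=P_xUS_x^{-1/2}$. The binomial series shows that $S_x^{-1/2}-I$ obeys the same bound as $S_x-I$. We have $\|n(H_0-\mu_*)\|\le n\varpi$ and $n\varpi\ge1$, while each component of $X^0$ is $O_*(K^3n^{b/4})$. So each component of $X-X^0$ is $O_*(K^{10}n^{-b/4})$. The claims follow from (4). ∎

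### A.4 Fourier decay

**Lemma 10.** *If $\tau_0\le|\tau|\le n^\nu$, then $|\mathbb E_xe^{\mathrm i\langle\tau,X\rangle}|\le e^{-\Lambda^{12}}$.*

*Proof.* **Step 1: choose a spacing.** Write $\tau=(Q,w_u,w_v)$. For $\kappa=\zeta^\rho$, put
$$\tau_\rho=\kappa^{L-1}(Q,\kappa w_u,\kappa w_v).$$
At the smallest spacing $|\tau_\rho|\ge1$, and at the largest $|\tau_\rho|\le C/n$. Consecutive values have bounded ratio. We can therefore fix a spacing with $|\tau_\rho|\asymp\Lambda^{-4}$ such that every chain $\alpha$ of that spacing has
$$\beta_\alpha:=\langle\tau_\rho,\vartheta_\alpha\rangle\in[-1,1].$$
By (G4), $\sum_\alpha\beta_\alpha^2\ge c\Lambda^{13}$. Also $\kappa^{L-1}|Q|\le1$ and $\kappa^L|\tau|\le1$.

Call the useful chains of this spacing, and their variables $x_{\alpha,l}$, *active*. Call a monomial *full* if it contains an active variable from every level.

**Step 2: compute the full monomials.** We claim that
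$$F:=\langle\tau,X\rangle=\sum_{\alpha\text{ active}}\beta_\alpha\prod_{l=1}^Lx_{\alpha,l}+E(x)+(\text{monomials that are not full}),\tag{11}$$
where the absolute values of the coefficients of $E$ sum to $o(1)$.

By Lemma 9, the full monomials of $\langle\tau,X-X^0\rangle$ contribute at most $n^{-b/5}|\tau|(K^3\kappa)^L=o(1)$ to that sum.

Next expand $X^0$ by (9). Consider a sequence of length $p>L$ whose monomial is full, and select $L$ active positions in it. In the matrix component, charge each of the $p-1$ links to its endpoint farther from the first selected position. By (7), the term is at most $|Q|K^p\kappa^{L-1}\kappa_0^{p-L}$. In a mark component, charge each link to the switching it enters. The term is then at most $|\tau|K^{p+1}\kappa^L\kappa_0^{p-L}$. There are at most $K^p$ sequences, so these terms total
$$O\Big(\sum_{p>L}K^{2p+1}\kappa_0^{p-L}\Big)=O(1/K).$$

It remains to treat full sequences of length $L$. By (G1), the block of $\Gamma$ between active switchings at different levels vanishes unless they are consecutive in one chain. Also, $\Gamma$ vanishes between a mark and an active switching at level at least $2$. So only whole chains contribute. They do so in both directions for the matrix component, and in the forward direction for the marks.

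In these terms we may replace each $T_i$ by $T_\circ$, at total cost $O(K^3\kappa)=o(1)$. To evaluate them, let $y$ be an endpoint of $e_{l+1}$. The function $\Gamma(\cdot,y)$ vanishes on $e_l$. Since the neighborhood of $f_l$ is a tree,
$$\Gamma(\cdot,y)^-(f_l)=0,\qquad\Gamma(\cdot,y)^+(f_l)=(1-\zeta^2)\,\Gamma\big((f_l)_+,y\big).$$
By (5), multiplication by $T_\circ\Gamma_{l,l+1}$ sends a row vector $\chi$ to $(\partial_l^-\chi)\,\Gamma((f_l)_+,\cdot)$. This vector vanishes on $f_{l+1}$. Its differences at level $l+1$ are $\partial_{l+1}^-=\kappa\,\partial_l^-\chi$ and $\partial_{l+1}^+=0$. Iterating,
$$\chi^\top T_\circ\Gamma_{12}T_\circ\cdots\Gamma_{L-1,L}T_\circ\tilde\chi=-\frac{\kappa^{L-1}}{1-\zeta^2}\,\partial_1^-\chi\;\partial_L^+\tilde\chi.$$
Substituting the columns of $\psi$, and the functions $\Gamma(u,\cdot)$ and $\Gamma(v,\cdot)$, gives the coefficient $\beta_\alpha$. This proves (11).

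**Step 3: decouple.** Condition on the inactive variables. For each level $l<L$, take an independent copy $(\tilde x_{\alpha,l})_\alpha$ of its active variables. Let $\nabla F$ be the alternating sum of $F$ over the $2^{L-1}$ choices of original or copy at these levels. Repeated Cauchy–Schwarz gives
$$|\mathbb Ee^{\mathrm iF}|^{2^{L-1}}\le|\mathbb Ee^{\mathrm i\nabla F}|.$$
A monomial that is not full either cancels in $\nabla F$ or does not depend on level $L$. Conditional on the lower levels and their copies,
$$\nabla F=\text{constant}+\sum_\alpha\beta_\alpha\omega_\alpha x_{\alpha,L}+\nabla E,\qquad\omega_\alpha=\prod_{l<L}(x_{\alpha,l}-\tilde x_{\alpha,l}).$$

The sum of absolute coefficients is submultiplicative, so this sum is at most $2$ for $e^{\mathrm i\nabla E}$. For each monomial $x_S$ in the level-$L$ variables,
$$\Big|\mathbb E\,x_S\,e^{\mathrm i\sum_\alpha\beta_\alpha\omega_\alpha x_{\alpha,L}}\Big|=2^{-|S|}\prod_{\alpha\notin S}\cos\frac{\beta_\alpha\omega_\alpha}2\le\prod_\alpha\cos\frac{\beta_\alpha\omega_\alpha}2,$$
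because $\cos(1/2)\ge1/2$. The $\omega_\alpha$ are independent, and each has modulus one with probability $2^{1-L}$. Hence
$$|\mathbb Ee^{\mathrm i\nabla F}|\le2\exp\Big(-c\sum_\alpha\beta_\alpha^2\Big)\le2e^{-c\Lambda^{13}}.$$
Take the $2^{L-1}$-th root and average over the inactive variables. ∎

### A.5 Comparison with a Gaussian perturbation

Let $g$ be a standard Gaussian vector in $\mathcal X$, and put $\sigma_0=(K\tau_0)^{-1}$. For a Borel set $\mathcal B\subseteq\mathcal X$, let $\mathcal B^+$ be its closed $n^{2-\nu}$-neighborhood.

**Lemma 11.** *For every Borel set $\mathcal B$,*
$$\Pr_x(X\in\mathcal B)\le C\sup_{y\in\mathcal X,\ \sigma\ge\sigma_0}\Pr(y+\sigma g\in\mathcal B^+)+Cn^{-B'}.$$

*Proof.* Identify $\mathcal X$ isometrically with $\mathbb R^D$. Let $Z=n^{1-\nu}(Z_1,\dots,Z_D)$, where the $Z_i$ are independent and have a fixed Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $|Z|\le n^{2-\nu}$ with probability at least $1/2$. If $f$ is the density of $X+Z$, it follows that
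$$\Pr(X\in\mathcal B)\le2\int_{\mathcal B^+}f.$$

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define $f_0$ by $\hat f_0(\tau)=\hat f(\tau)\prod_{i=1}^D\chi(\tau_i/\tau_0)$. The difference $\hat f-\hat f_0$ is supported where $\tau_0\le|\tau|\le n^\nu$. Lemma 10 gives
$$\|f-f_0\|_\infty\le(2n^\nu)^De^{-\Lambda^{12}}.$$
The cube $[-e^{\Lambda^6},e^{\Lambda^6}]^D$ has volume at most $e^{2\Lambda^{11}}$. Outside it, $f$ and $|f_0|$ have total mass at most $C^Dn\,e^{-\Lambda^6}$. This follows from Markov's inequality, since $|X|\le n$ and $f_0$ is the convolution of $f$ with a product of Schwartz kernels. Therefore $\|f-f_0\|_1\le e^{-\Lambda}$.

Let $\mathsf S$ denote convolution with the law of $\sigma_0g$. For any integrable $f_1$ with Fourier support in $[-2\tau_0,2\tau_0]^D$, Bernstein's inequality gives $\|\partial_if_1\|_1\le2\tau_0\|f_1\|_1$. Hence
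$$\|(I-\mathsf S)f_1\|_1\le2D\tau_0\sigma_0\|f_1\|_1\le\Lambda^{-1}\|f_1\|_1.$$
The operator $I-\mathsf S$ preserves this support condition. With the constant $p=\lceil B'/a\rceil$, we obtain $\|(I-\mathsf S)^pf\|_1\le Cn^{-B'}$. Expanding the power,
$$\int_{\mathcal B^+}f\le\sum_{i=1}^p\binom pi\int_{\mathcal B^+}\mathsf S^if+Cn^{-B'}.$$
Each $\mathsf S^if$ is a mixture of translates of the law of $\sqrt i\,\sigma_0g$. ∎

**Lemma 12.** *Let $Y=Y_0+\sigma g'$, where $Y_0\in\operatorname{Sym}_s$ is arbitrary and $g'$ is standard Gaussian in $\operatorname{Sym}_s$. The probability that two eigenvalues of $Y$ are within $\delta$ of each other is at most $K(\delta/\sigma)^2+e^{-\Lambda}$.*

*Proof.* We have $\Pr(|g'|>\Lambda^3)\le e^{-\Lambda}$. Put $t_0=\sigma\Lambda^{-5}$. We may assume $\delta\le t_0/2$, since otherwise the bound exceeds one.

In terms of eigenvectors and ordered eigenvalues $\theta_1>\dots>\theta_s$, Lebesgue measure has Jacobian proportional to $\prod_{k<l}(\theta_k-\theta_l)$. Condition on the eigenvectors, on $\theta_{i+1},\dots,\theta_s$, and on the differences among $\theta_1,\dots,\theta_i$. The remaining variable $t=\theta_i-\theta_{i+1}$ has density proportional to
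$$t\,P(t)\exp\big(-|Y(t)-Y_0|^2/(2\sigma^2)\big),$$
where $P$ is nondecreasing and $|Y'(t)|\le\sqrt s$.

Suppose $|Y(t)-Y_0|\le\sigma\Lambda^3$ for some $t\le\delta$. Then the exponential factor varies by a bounded ratio on $[0,t_0]$, so the conditional probability of $t\le\delta$ is at most $C(\delta/t_0)^2$. Summing over $i$ gives $Cs\Lambda^{10}(\delta/\sigma)^2\le K(\delta/\sigma)^2$. ∎

### A.6 Proofs of the main results

**Proof of Theorem 2.** First let $\delta\ge n^{-B'}$. Write a point of $\mathcal X$ as $(Y,y_u,y_v)$. At the point $X(x)$, the eigenvalues of $nH_0+Y$ are $n$ times the eigenvalues of $A^x$ in the window. If $o_i$ is the unit eigenvector of $nH_0+Y$ corresponding to index $i$, then
$$\sqrt n\,\phi_i^x(u)=\langle y_u,o_i\rangle,\qquad\sqrt n\,\phi_i^x(v)=\langle y_v,o_i\rangle.$$

Let $\mathcal B_1(\delta)$ be the set where $nH_0+Y$ has two eigenvalues within $r\delta$. On $\mathcal B_1(\delta)^+$, two eigenvalues are within $2r\delta$. Lemmas 11 and 12 give
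$$\Pr_x\big(X\in\mathcal B_1(\delta)\big)\le CK^3\tau_0^2\delta^2+Cn^{-B'}.\tag{12}$$
Together with (4) and (6), this proves (1).

Let $\mathcal B_2$ consist of the points of norm at most $n$, outside $\mathcal B_1(n^{-B'})$, at which
$$|\langle y_u-\varsigma_iy_v,o_i\rangle|\le\delta\qquad(j\le i<j+m).$$
At such a point, a perturbation of size $n^{2-\nu}$ changes each $o_i$, up to sign, by $O(n^{B'+2-\nu})$. It changes each displayed quantity by $O(n^{B'+3-\nu})=o(\delta)$. So the same inequalities hold on $\mathcal B_2^+$ with $2\delta$ in place of $\delta$.

Under a Gaussian perturbation, condition on $Y$ and $y_v$. The variables $\langle y_u,o_i\rangle$ are then independent Gaussians of variance $\sigma^2$. Lemma 11 gives
$$\Pr_x(X\in\mathcal B_2)\le C(K\tau_0\delta)^m+Cn^{-B'}.$$
Adding (12) at $n^{-B'}$, and using (4) and (6), proves (2). Repeated eigenvalues are included in (12), so the choice of eigenbasis does not matter.

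For $\delta<n^{-B'}$, use the bounds just proved at $n^{-B'}$. They are at most $n^{-B}$. ∎

**Proof of Theorem 3.** Apply Theorem 2 with $\eta=\varepsilon/2$ and $B=4$. Summing (1) over $j$ at $\delta=n^{-1/2}$ gives the gap bound. Since $\lambda_1>0$ on $\Omega$, it also gives simplicity.

Now fix $m$. Sum (2) at $\delta=n^{-3/m}$ over $j,u,v$ and all choices $\varsigma_i=\pm1$. Sum it also at $\delta=n^{-2/m}$ over $j,u$, with all $\varsigma_i=0$. Both sums are $o(1)$. So w.h.p. every band $J\subseteq[1,n^{1-\varepsilon}]$ of width $m$ satisfies, for all $u\ne v$,
$$\max_{i\in J}\big||\phi_i(u)|-|\phi_i(v)|\big|\ge n^{-1/2-3/m},\qquad\max_{i\in J}|\phi_i(u)|\ge n^{-1/2-2/m}.\tag{13}$$
Take $m=1$. ∎

**Proof of Proposition 1.** (i) If the eigenvalues are simple, the only freedom is in the signs, which $\Psi_J$ ignores. If $\lambda_j$ is repeated, choose $v$ with $\phi_j(v)\ne0$. A rotation within the eigenspace makes $\phi_j(v)=0$, which changes $\Psi_J(v)$.

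(ii) Let $y,y'$ be the entrywise absolute values of $\phi_J(u),\phi_J(v)$. The identity
$$|yy^\top-y'y'^\top|^2=\tfrac12\big(|y-y'|^2|y+y'|^2+\langle y-y',y+y'\rangle^2\big)$$
implies
$$\tfrac12|y-y'|\,|y+y'|\le|\Psi_J(u)-\Psi_J(v)|\le|y-y'|\,|y+y'|.\tag{14}$$

Since $\sum_v|\phi_J(v)|^2=M$, at least $n/2$ rows lie in the ball of radius $r_0=\sqrt{2M/n}$. Let $\Delta\le2r_0$ be their minimum distance. Comparing volumes gives $(n/2)(\Delta/2)^M\le(2r_0)^M$, so $\Delta\le8r_0n^{-1/M}$. This is the first bound. For a closest pair, (14) gives $|\Psi_J(u)-\Psi_J(v)|\le2r_0\Delta$, which is the second. ∎

**Proof of Theorem 4.** Put $m_0=\lceil12/\eta\rceil$. W.h.p. (13) holds for every $m\le m_0$. If $M\le m_0$, apply it to $J$. Otherwise apply it to $\lfloor M/m_0\rfloor$ disjoint sub-bands of width $m_0$ and add the squares. In either case, with $y,y'$ as above and $n$ large,
$$|y-y'|\ge\sqrt{M/n}\;n^{-3/M-\eta/3},\qquad|y+y'|\ge|y|\ge\sqrt{M/n}\;n^{-2/M-\eta/3}.$$
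The first claim follows from $|\phi_J(u)-\phi_J(v)|\ge|y-y'|$, and the second follows from (14). ∎
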